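# The Shielding Method for Optimal Transport Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitzer's shielding method solves a dense transport problem through a sequence of sparse ones, and in practice a handful of these suffice. We ask whether their number is bounded by a polynomial in the size of the grid. It is not. For the squared Euclidean distance on an $m\times m$ grid we construct marginals of polynomial bit length for which $2^{\Omega(\sqrt m)}$ sub-problems are solved. This happens with the multi-scale initialization and for every exact internal solver, and the sub-problems have linear size if the solver returns vertices. We also identify the cause. If shields are taken from the heaviest entry of each row, the number of iterations is polynomial in $m$ and in the reciprocal of the smallest source mass. Scaling the masses then makes it polynomial in the input size.

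## 1 Introduction

### 1.1 Background and Motivation

The shielding method [12] alternates between two steps. It solves the transport problem on a sparse set of pairs, and then replaces this set by one on which local optimality of the new coupling would imply global optimality. It has been benchmarked in [13] and reimplemented for grids in [10]. In the experiments of [12] the median number of iterations is five.

The general theory gives only finite termination. In [12, Sect. 7] the overall complexity is left open, and the discussion concentrates on the size of the sparse sets. Related schemes are described in [6, 9]. For recent ones, finite termination is proved in [14, 15], and [16] gives a conditional, scale-independent iteration bound for a modified update rule.

A shielding neighbourhood is built from the *support* of the coupling, so a pair of negligible mass shields as well as a heavy one. This suggests a question that does not seem to have been examined: *is the number of iterations polynomial in the size of the grid, whatever the masses?* We know of no earlier polynomial upper bound of this kind, and of no superpolynomial lower bound. The transport problem itself is no obstacle. For integer masses of polynomial size it can be solved on an $m\times m$ grid in time $m^{3+o(1)}$ [1, 7].

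The classical bad examples do not settle the question. Those of Klee and Minty [8], Zadeh [17] and Disser and Skutella [2] concern one pivot or one augmenting path at a time, whereas a shielding step optimizes over all offered pairs. Moreover, the networks in [2, 17] have exponentially large costs, while costs on the grid are integers below $2m^2$.

We borrow two ideas from this literature. The nested bridges in our network follow Zadeh. Keeping the high bits of a counter distracted, so that a method with many simultaneous improvements cannot set them early, is an idea of Friedmann [5], used for policy iteration by Fearnley [4].

### 1.2 Outline and Contribution

Section 2 recalls the algorithm. In Section 3 we introduce *gated networks*, in which certain arcs may be used only if their dual constraint was tight or violated in the previous round. We build a planar $n$-bit counter of this kind with costs $O(n)$.

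In Section 4 we show that the multi-scale shielding method *simulates planar gated networks*. This yields the main result, a *lower bound of $2^{\Omega(\sqrt m)}$ iterations* (Theorem 4.7).

Section 5 explains the role of small masses. We prove an upper bound in terms of the smallest source mass and derive a *polynomial variant* of the method. We also show that a natural but poor choice of shields is exponential even for a uniform source. Limitations are discussed in Section 6.

## 2 Background on the Shielding Method

**Notation.** The sets $X,Y\subset\mathbb Z^2$ are square grids, the points of $X$ are called pixels, and $c(x,y)=|x-y|^2$. The unit vectors are $\xi_1,\xi_2$. The marginals $\mu,\nu$ have equal mass, and always $\mu_{\min}=\min_x\mu(x)>0$. The algorithm is invariant under scaling, so we do not normalize the measures within proofs.

**Restricted Problems.** The cost of a coupling $\pi$ is $C(\pi)=\sum c(x,y)\pi(x,y)$. A neighbourhood $\mathcal N\subset X\times Y$ is *feasible* if it supports a coupling. A *local optimizer* minimizes $C$ among the couplings supported in $\mathcal N$. A *local dual optimizer* $(\alpha,\beta)$ maximizes $\sum\alpha\mu+\sum\beta\nu$ subject to $\alpha(x)+\beta(y)\le c(x,y)$ on $\mathcal N$. These constraints are tight on the support of every local optimizer.

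**Shielding on Grids.** A *selection* for $\pi$ is a map $t:X\to Y$ with $\pi(x,t(x))>0$ for all $x$. Its choice is left open in [12]. We call $t$ *heaviest* if each $t(x)$ maximizes $\pi(x,\cdot)$. Define the box

$$\hat Y(x)=\{y\in Y:\ t_i(x-\xi_i)\le y_i\le t_i(x+\xi_i),\ i=1,2\},$$

omitting inequalities that refer to points outside $X$. The neighbourhood of [12, Algorithm 5.1 and Remark 5.6] is

$$\mathtt{shield}(\pi)=\operatorname{spt}\pi\ \cup\ \{(x,t(x')):|x-x'|=1\}\ \cup\ \{(x,y):y\in\hat Y(x)\}.\tag{2.1}$$

**Algorithm 2.1** (`solveSparse` [12]). Input: a feasible $\mathcal N_1$.

```
for k = 1, 2, ...:
    π_{k+1} ← any local optimizer on N_k
    N_{k+1} ← shield(π_{k+1})
    if k > 1 and C(π_{k+1}) = C(π_k): return π_{k+1}
```

The algorithm terminates, and the returned coupling is globally optimal [12, Proposition 4.2].

**Multi-Scale Scheme.** Let $X=Y=\{0,\dots,m-1\}^2$ with $m$ a power of two, and use the dyadic quadtree in [12, Algorithm 4.6]. Put $\rho(x)=2\lfloor x/2\rfloor$, coordinatewise. Up to a common translation, the second-finest problem has marginals $\rho_\sharp\mu$ and $\rho_\sharp\nu$. The scheme computes an optimal coupling $\hat\pi$ of these and starts Algorithm 2.1 on the finest scale from

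$$\mathcal N_1=\{(x,y):\hat\pi(\rho(x),\rho(y))>0\}.\tag{2.2}$$

We use nothing else about the coarse scales.

## 3 Gated Networks and a Binary Counter

### 3.1 Intuition

Suppose an improvement of large capacity requires two new arcs in series. A weak force makes the potential of the node between them oscillate. When the potential is low, the first arc is violated and is offered in the next round. By then the potential is high, so this arc is dropped unused and the second arc is offered instead. The two arcs are never available together while the oscillation lasts.

Each bit of our counter is guarded in this way, and the oscillation comes from the counting of the lower bits. When all lower bits are set, the improvement goes through and resets them.

### 3.2 Gated Networks

**Definition 3.1** (Gated Network). A *gated network* is a planar directed multigraph without loops. Each arc $e$ has an integer cost $c_e$ and integer flow bounds $l_e<h_e$, and is of one of two kinds.

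- *Links* have $l_e<0<h_e$ and form a spanning tree. One link, the *battery*, has negative cost. The others have cost zero.
- *Gates* have $l_e=0$ and $c_e\ge1$.

For a potential $u$ on the nodes, the *gain* of $e$ is $\tau_e=u(\text{tail})-u(\text{head})-c_e$.

**Definition 3.2** (State, Run). Let $G$ be a set of gates, called *open*. A *state* for $G$ is an integer circulation $f$ with $l\le f\le h$, together with an integer potential $u$, such that:

- (a) $f_e=0$ on all closed gates.
- (b) On links and open gates, $\tau_e>0$ implies $f_e=h_e$, and $\tau_e<0$ implies $f_e=l_e$.
- (c) The *interior* arcs, those with $l_e<f_e<h_e$, connect all nodes.

A *run* of length $T$ is a sequence of states for sets $G_1=\emptyset,G_2,\dots,G_T$ with two properties. In each state some closed gate has positive gain, and $G_{r+1}$ consists of the gates with non-negative gain in the $r$-th state.

### 3.3 The Counter

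Fix $n\ge1$ and put $M_i=n\,10^i$ and $w_i=n+1-i$. The nodes are $a_i,b_i$ for $0\le i\le n$ and $p_i,q_i$ for $1\le i\le n$. Level $i\in\{1,\dots,n\}$ has the following arcs.

| Name | Arc | Cost | Bounds | Kind |
|---|---|---|---|---|
| rail | $a_i\to a_{i-1}$ | $0$ | $[-M_i,M_i]$ | link |
| bypass | $a_i\to a_{i-1}$ | $1$ | $[0,2M_i]$ | gate |
| inlet, $i=1$ | $a_0\to p_1$ | $0$ | $[-w_1,2M_1-w_1]$ | link |
| inlet, $i\ge2$ | $a_{i-1}\to p_i$ | $2i-2$ | $[0,2M_i]$ | gate |
| outlet | $p_i\to b_i$ | $2i$ | $[0,2M_i]$ | gate |
| tie, $i\ge2$ | $p_i\to p_{i-1}$ | $0$ | $[-w_i,w_i]$ | link |

Each arc also has a *mirror image* with the same name and data, obtained by reversing it and exchanging $a\leftrightarrow b$ and $p\leftrightarrow q$. The battery is $b_n\to a_n$, with cost $-12n$ and bounds $[-M_{n+1},M_{n+1}]$.

The links form a path through all nodes. For planarity, place the nodes $a_i$, $p_i$, $b_i$, $q_i$ on four rays in this cyclic order, with $i$ increasing outwards. Each sector contains one family of non-crossing arcs, and the battery passes around $p_n$.

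**Proposition 3.3.** *This network has a run of length $2(2^n-1)$ in which $|u|\le6n$.*

*Proof.* We use potentials with $u(b_i)=-u(a_i)$ and $u(q_i)=-u(p_i)$, and give mirror images equal flows. They then have equal gains, so only the listed arcs and the battery need checking.

*Conservation.* Let $g_i,o_i,z_i$ be the flows on the inlet, outlet and tie of level $i$. As an exception, $g_1$ is the flow on the first inlet plus $w_1$. Put $z_1=w_1$, $z_{n+1}=0$ and $d_i=z_i-z_{i+1}$. Let $R_i$ be the total flow on rail and bypass. We have a circulation precisely when

$$g_i-o_i=d_i,\qquad R_i=g_i-w_1+\sum_{k<i}(g_k+o_k),$$

and the battery carries $R_n+o_n$. The bounds on ties, and on the inlets and outlets below level $i$, imply

$$|d_i|\le M_i/5,\qquad |R_i-g_i|<M_i/2.\tag{3.1}$$

If $z_i=\pm w_i$, then $d_i$ is non-zero and has the same sign. By (3.1) the battery will always be interior. Its gain is zero because we always take $u(a_n)=6n$.

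Call level $i$ *full* if $g_i\ge9M_i/5$, $u(a_i)-u(a_{i-1})=1$ and its bypass is open. We then saturate the rail, and by (3.1) the bypass is interior. Call the level *empty* if $g_i\le M_i/5$ and $u(a_i)=u(a_{i-1})$. We then leave the bypass unused, and the rail is interior. In both cases these two arcs satisfy (a) and (b).

*The counter value.* Let $B\subsetneq\{1,\dots,n\}$ be the set of bits equal to one, and let $j$ be the least index outside $B$. Put

$$A_i=6n-|\{k\in B:k>i\}|,\qquad H_i=A_{i-1}-2i+2,\qquad L_i=2i-A_i .$$

Then $H_1>\dots>H_n>0>L_n>\dots>L_1$. Where $u(a_{i-1})=A_{i-1}$ and $u(a_i)=A_i$, the inlet has gain $H_i-u(p_i)$ and the outlet has gain $u(p_i)-L_i$. For $i>j$ outside $B$, let $i^*$ be the largest element of $B\cup\{j\}$ below $i$.

We say that $G$ *encodes* $B$ if it contains all gates of the levels in $B$, contains the inlets of level $j$ when $j\ge2$, and otherwise contains only inlets. Thus $\emptyset$ encodes $\emptyset$. We show that two rounds lead from a set encoding $B$ to one encoding its binary successor $B'=\{j\}\cup\{i\in B:i>j\}$, unless $B'$ is the whole index set, where the run ends.

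*First round.* Let $G$ encode $B$. Take $u(a_i)=A_i$ for all $i$, and the following values.

| Level | $u(p_i)$ | $z_i$ | $(g_i,o_i)$ |
|---|---|---|---|
| $i<j$ | $L_i$ | $w_i$ | $(2M_i,\ 2M_i-d_i)$ |
| $i=j$ | $H_j$ | $w_j$ | $(d_j,\ 0)$ |
| $i>j,\ i\in B$ | $H_i$ | $-w_i$ | $(2M_i+d_i,\ 2M_i)$ |
| $i>j,\ i\notin B$ | $H_{i^*}$ | $z_{i+1}$ | $(0,0)$ |

The levels in $B$ are full and the others are empty. The ties have positive gain in the first two rows and negative gain in the third, and they are saturated accordingly. In the last row they have gain zero and are interior. The gains of (inlet, outlet) have signs $(+,0)$, $(0,+)$, $(0,+)$ and $(-,+)$ in the four rows. In the second and fourth rows the outlet is closed. Hence (a) and (b) hold.

For (c), the nodes $a_i,b_i$ are connected by interior rails, bypasses and the battery. In the four rows, $p_i$ is attached to them by its outlet, its inlet, its inlet and its tie, respectively.

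The outlet of level $j$ is closed and has positive gain. The next open set consists of the gates of the levels in $B$, the inlets of level $j$ if $j\ge2$, and all outlets.

*Second round.* Put $Z=L_j+2j-2$, which is negative. Take $u(a_i)=A_i$ for $i\ge j$ and $u(a_i)=Z$ for $i<j$, and the following values. The convention $z_1=w_1$ overrides the table.

| Level | $u(p_i)$ | $z_i$ | $(g_i,o_i)$ |
|---|---|---|---|
| $i<j$ | $Z$ | $-w_j$ | $(d_i,\ 0)$ |
| $i=j$ | $L_j$ | $-w_j$ | determined by $R_j=M_j$ |
| $i>j,\ i\in B$ | $L_i$ | $w_i$ | $(2M_i,\ 2M_i-d_i)$ |
| $i>j,\ i\notin B$ | $L_{i^*}$ | $z_{i+1}$ | $(0,0)$ |

The levels $i<j$ are empty. If there are any, then $d_1=w_1+w_j$, and $d_i=0$ for $1<i<j$. So the first inlet and the ties of these levels are interior with gain zero, while all their gates are unused and have negative gain.

On level $j$, (3.1) gives $M_j/2<g_j<3M_j/2$ and $0<o_j<2M_j$. Inlet and outlet are therefore interior, and both have gain zero. The rail is saturated and has gain $A_j-Z>1$. The bypass is closed and unused, and has positive gain. If $j\ge2$, the tie has gain $2-2j<0$ and is at its lower bound.

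In the third row the level is full, the tie has positive gain, and (inlet, outlet) have signs $(+,0)$. In the fourth row the level is empty, the tie is interior with gain zero, the signs are $(+,-)$, and the inlet is closed. This proves (a) and (b).

For (c), the outlet and inlet of level $j$ join $b_j$ to $a_{j-1}$. From there the rails, the first inlet and the ties reach all $a_i,p_i$ with $i<j$. Each $p_i$ with $i>j$ is attached by its outlet or its tie.

The gates with non-negative gain are now those of the levels in $B'$ and the inlets of all levels above $j$. The least index outside $B'$ is either $1$ or greater than $j$, so this set encodes $B'$. There are $2^n-1$ increments in total. ∎

## 4 Realization on a Cartesian Grid

Fix a gated network with $E$ arcs and a run of length $T$. Let the integer $\Lambda$ bound all $|c_e|$ and all $|u|$ in the run, and put

$$K=256\Lambda,\qquad \Omega=1+\sum_e(h_e-l_e).$$

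Each arc will become a heavy pixel. Next to each gate, a light pixel will detect the sign of the gain and thereby decide whether the gate is shielded.

### 4.1 Small Perturbations

We first show that light masses do not disturb the dual variables.

**Proposition 4.1.** *Let $\mathcal N$ be feasible for $(\mu,\nu)$. Let $\bar\pi\ge0$ be an integer measure on $\mathcal N$ whose support is a connected bipartite graph with vertex classes $X_0,Y_0$. Suppose its marginals satisfy $\bar\mu\le\mu$, $\bar\nu\le\nu$ and $\mu(X)-\bar\mu(X)\le1/8$. Suppose also that $\bar\alpha(x)+\bar\beta(y)\le c(x,y)$ on $\mathcal N\cap(X_0\times Y_0)$, with equality on $\operatorname{spt}\bar\pi$. Then every local dual optimizer equals $(\bar\alpha+\lambda,\bar\beta-\lambda)$ on $X_0,Y_0$ for some constant $\lambda$.*

*Proof.* Let $\pi$ be a local optimizer and $\pi'$ its restriction to $X_0\times Y_0$. The complements of $X_0$ and $Y_0$ have mass at most $1/8$. So each marginal of $\pi'$ is within $1/4$ of that of $\bar\pi$ in the $\ell^1$ norm.

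Correct $\bar\pi$ along a spanning tree of its support so that it has the marginals of $\pi'$. Each entry changes by at most $1/2$, so the result $\pi''$ is non-negative and has the same support as $\bar\pi$. The assumption on $(\bar\alpha,\bar\beta)$ gives $C(\pi'')\le C(\pi')$. Hence $\pi-\pi'+\pi''$ is a local optimizer, and every local dual optimizer is tight on the connected graph $\operatorname{spt}\bar\pi$. ∎

### 4.2 Construction of the Marginals

**Proposition 4.2** (Layout). *For some $J=O(E)$, the set $\{0,\dots,J-1\}^2$ of* tiles *can be partitioned into* territories*, one per node, with a tile $v_e$ for each arc $e$, such that:*

- *(i) The tiles $v_e$, $v_e-\xi_1$, $v_e-2\xi_1$ belong to the tail of $e$. The three* head tiles *$v_e+\xi_1$, $v_e+\xi_2$, $v_e+\xi_1+\xi_2$ belong to its head. These groups of six tiles are disjoint and avoid the border.*
- *(ii) Call a tile* plain *if it is not of the form $v_e$ or $v_e-\xi_1$. The plain tiles of each territory are connected.*

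The proof is given in Appendix A. In each territory choose a spanning tree of the plain tiles, and add the edges $v_e-2\xi_1\sim v_e-\xi_1\sim v_e$. We call the edges of the resulting trees *wires*.

**Tiles and Labels.** Let $m\ge KJ$ be a power of two and $X=Y=\{0,\dots,m-1\}^2$. Put $I_k=[4k,4k+4]$ for $k<J-1$ and $I_{J-1}=[4J-4,\infty)$. A tile $v$ *contains* the pixels in $I_{v_1}\times I_{v_2}$. Its *label* is the point $y_v=Kv+\delta_v\in Y$, where

$$\delta_{v_e-\xi_1}=(2-2c_e,0)\ \text{ and }\ \delta_{v_e}=(-2,0)\ \text{ for gates},\qquad \delta_{v_e}=(0,-8c_e)\ \text{ for the battery},$$

and $\delta_v=0$ otherwise. The labels are distinct and have even coordinates.

**Heavy Pixels.** A wire from $v$ to $v+\xi_1$ gets the pixel $4v+(4,2)$, and a wire from $v$ to $v+\xi_2$ gets $4v+(2,4)$. An arc gets the pixel

$$x_e=4v_e+\begin{cases}(4,4)&\text{for a gate,}\\(4,3)&\text{for the battery,}\\(4,2)&\text{for any other link.}\end{cases}$$

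Wire and link pixels lie in exactly two tiles. A gate pixel lies in $v_e$ and in the three head tiles.

**Marginals.** In the *reference plan*, each wire pixel sends $\Omega$ to each of the labels of its two tiles, and $x_e$ sends $-l_e$ to $y_{v_e}$ and $h_e$ to $y_{v_e+\xi_1}$. Let $\bar\mu,\bar\nu$ be its marginals. With $\varepsilon=1/(8m^2)$ and $\eta\in\{0,\varepsilon/(2m^2)\}$, put

$$\mu(x)=\bar\mu(x)+\varepsilon,\qquad \nu(y)=\bar\nu(y)+\eta+(\varepsilon-\eta)m^2\,\mathbb 1[y=y_{(0,0)}].$$

If $\eta=0$ we allow any selection. If $\eta>0$ we require heaviest selections, so that $\pi(x,t(x))\ge\varepsilon/m^2>\eta$. In both cases every $t(x)$ is a label.

We say that a tile $v$ is *available* at $x$ if $(x,y_v)\in\mathcal N$, *used* by $x$ if $\pi(x,y_v)>0$, and *selected* by $x$ if $t(x)=y_v$. Every pixel uses some tile, since the points other than labels have total mass less than $\varepsilon$.

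**Values.** Put $F_k(s)=ks-2k(k+1)$ and

$$D_v(x)=\sum_{i=1,2}\Big(\max_{0\le k<J}F_k(x_i)-F_{v_i}(x_i)\Big).$$

Since $F_{k+1}(s)-F_k(s)=s-4(k+1)$, the $i$-th summand is an integer that vanishes exactly on $I_{v_i}$ and is at least $\operatorname{dist}(x_i,I_{v_i})$. It is at most one if $x_i-1\in I_{v_i}$.

Given a potential with $|u|\le\Lambda$, let $U(v)$ be $8u$ evaluated at the node that owns $v$. For a gate $e$, reduce $U(v_e)$ by $8(c_e-1)$. The *value* of $v$ at $x$ is

$$S(x,v)=U(v)+\langle\delta_v,\ x-4v-(0,2)\rangle-K\,D_v(x).$$

Expanding shows that

$$c(x,y_v)=-2S(x,v)+\gamma(x)+\bar\beta(y_v)\tag{4.1}$$

for suitable functions $\gamma,\bar\beta$. From $|U|\le16\Lambda$ and $|\delta_v|_1\le8\Lambda$ we get $|S+KD_v|\le K(D_v+6)/32$. Therefore

$$D_v(x)\le2\ \text{ and }\ D_v(x)<D_{v'}(x)\quad\Longrightarrow\quad S(x,v)>S(x,v').\tag{4.2}$$

In particular, a tile containing $x$ is better at $x$ than any tile not containing it.

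At a wire pixel the two tiles have equal value. Near an arc pixel, the value of $v_e$ exceeds that of each head tile containing the pixel by

$$8\tau_e\ \text{ at }x_e;\qquad\text{for gates and }k=1,2:\quad 8\tau_e+2k\ \text{ at }x_e-k\xi_1,\quad 8\tau_e\ \text{ at }x_e-k\xi_2.\tag{4.3}$$

### 4.3 The Sequence of Neighbourhoods

Certain pixels, called *anchors*, keep labels available near the heavy pixels. A wire or link pixel has as anchors its two neighbours that lie in only one tile. A gate pixel has the anchors $x_e+(-1,-1)$, $x_e+(-1,1)$ and $x_e+(1,-1)$. Each anchor lies in exactly one tile.

**Definition 4.3.** A feasible neighbourhood *represents* a set $G$ of gates if:

- (i) At every anchor, wire pixel and link pixel, all tiles containing it are available.
- (ii) At every gate pixel $x_e$ some head tile is available, and $v_e$ is available if and only if $e\in G$.

It is *primed* if, for every gate $e$, the tile $v_e$ is available at $x_e-\xi_1$, and at each of the four neighbours of $x_e$ some head tile containing that neighbour is available.

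**Proposition 4.4** (Local Optimizers). *Let $\mathcal N$ represent $G$, let $(f,u)$ be a state for $G$ with $|u|\le\Lambda$, and let $\pi$ be any local optimizer. Then each pixel uses only tiles of maximal value among those available to it. If some closed gate has positive gain, then $\pi$ is not globally optimal.*

*Proof.* Let each $x_e$ send $f_e-l_e$ to $v_e$ and $h_e-f_e$ to an available head tile containing it. Since $f$ is a circulation, each territory receives the same mass as in the reference plan. Rebalance within each territory along its wires. Each wire shifts an integer amount of at most $\Omega-1$, so it still serves both of its tiles.

This gives an integer plan $\bar\pi$ on $\mathcal N$ with marginals $\bar\mu,\bar\nu$. Its support is connected by (c). By (a), (b), (4.2) and (4.3), it sends each heavy pixel only to best available tiles.

By (4.1) and Proposition 4.1, every local dual optimizer therefore agrees with $\bar\beta$ on the labels, up to a constant. Complementary slackness gives the first claim, for all pixels.

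If $\pi$ were globally optimal, a global dual optimizer would also be a local one. Each pixel would then use only tiles of maximal value among *all* tiles. By (4.3) this fails at a closed gate with positive gain. ∎

The battery pixel is the only heavy pixel with an odd coordinate. Coarsening moves it and thereby switches the battery off.

**Proposition 4.5** (Initialization). *For every coarse optimizer $\hat\pi$, the neighbourhood (2.2) represents $\emptyset$. Every tile available at $x$ contains $\rho(x)$. For a gate $e$, the tile $v_e$ is unavailable at all four neighbours of $x_e$, and the only tile available at $x_e-\xi_1$ is $v_e+\xi_2$.*

*Proof.* Take $u=0$. The map $\rho$ fixes all labels and all heavy pixels except the battery pixel. It sends that pixel to $4v_e+(4,2)$, where both tiles have value zero. So the image of the reference plan uses only best tiles. Its support is connected because the links span the network. Apply Proposition 4.1 to the dense coarse problem. It follows that in $\hat\pi$ every even pixel uses only tiles of maximal value.

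Next we show that every coarse wire or link pixel uses both of its tiles. Wires and links form a spanning tree of the tiles. Delete the edge in question and let $\mathcal T$ be either component. Suppose the pixel sends nothing to $\mathcal T$, and compare with the reference plan.

- For a link, $\mathcal T$ is a union of territories and gate pixels use only head tiles. So $\mathcal T$ loses at least one unit and gains at most the added mass $1/8$.
- For a wire, $\mathcal T$ loses $\Omega$. It gains at most $\Omega-1$ from the arc pixels and $1/8$ from the added mass.

Both cases contradict $\rho_\sharp\nu\ge\bar\nu$.

For a gate we have $\tau_e\le-1$. By (4.3), the pixel $x_e$ uses only head tiles, $x_e-2\xi_1$ uses only $v_e+\xi_2$, and $x_e-2\xi_2$ uses only $v_e+\xi_1$. The four neighbours of $x_e$ are mapped by $\rho$ to these three pixels.

Finally, $\rho$ maps each anchor to the centre $4v+(2,2)$ of its tile, to its coarse wire or link pixel, or to one of $x_e-2\xi_1$ and $x_e-2\xi_2$. In each case the image uses the tile of the anchor. All claims now follow from (2.2). ∎

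**Proposition 4.6** (One Iteration). *In the setting of Proposition 4.4, let $\mathcal N'=\mathtt{shield}(\pi)$. If $\mathcal N$ is primed, then $\mathcal N'$ is primed and represents the set of gates with $\tau_e\ge0$. If $\mathcal N$ is the neighbourhood (2.2), then $\mathcal N'$ is primed and represents $\emptyset$.*

*Proof.* By (4.2), each anchor selects its own tile. In $\mathcal N'$ this tile is available at the anchor and at its four neighbours. This gives (i) and shows that $\mathcal N'$ is primed. It remains to check (ii) for a gate $e$.

Let $\mathcal N$ be primed. The pixels $x_e+\xi_1$ and $x_e+\xi_2$ select tiles containing them. These are head tiles, and they become available at $x_e$.

If $\tau_e\ge0$, then $x_e-\xi_1$ selects $v_e$ by (4.3). So $v_e$ becomes available at $x_e$.

If $\tau_e\le-1$, then by (4.3) neither $x_e$ nor any of its neighbours uses $v_e$, and $x_e-\xi_1$ selects $v_e+\xi_2$. The label of that tile has a larger first coordinate than $y_{v_e}$, by exactly two. Hence $y_{v_e}\notin\hat Y(x_e)$, and none of the three sets in (2.1) contains $(x_e,y_{v_e})$.

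For the neighbourhood (2.2), Proposition 4.5 gives the same facts about use and selection for every gate. So $v_e$ stays unavailable at $x_e$, while the head tile used by $x_e$ stays available. ∎

### 4.4 The Lower Bound

**Theorem 4.7.** *There is an absolute constant $\kappa$ with the following property. Let $n\ge1$, let $m\ge\kappa n^2$ be a power of two, and let $X=Y=\{0,\dots,m-1\}^2$. There are probability measures $\mu,\nu$, with rational masses of $O(n+\log m)$ bits and $\mu_{\min}\ge16^{-n}/(\kappa m^2)$, such that:*

- *(i) The multi-scale shielding method performs at least $2^n$ iterations on the finest scale, for every choice of local optimizers and selections.*
- *(ii) If the internal solver returns vertices, each of the first $2^n$ neighbourhoods has $O(|X|)$ elements.*

*If selections are heaviest, $\nu$ can be chosen with full support as well. In particular, the worst-case number of iterations is $2^{\Omega(\sqrt m)}$.*

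*Proof.* Apply the construction to the counter, with $\Lambda=12n$ and $T=2(2^n-1)$. Take $\eta>0$ for the version with full support. We have $KJ=O(n^2)$, and the total mass is $O(J^2\Omega)=O(n^310^n)$. All masses are multiples of $1/(16m^4)$. Normalizing gives the claims on the marginals.

By Propositions 4.5 and 4.6 and induction, $\mathcal N_1$ represents $G_1$ and $\mathcal N_{r+1}$ represents $G_r$ for $1\le r\le T$. By Proposition 4.4, none of the first $T+1\ge2^n$ iterations produces a global optimizer. This proves (i).

For (ii), every tile $v$ available at $x$ in $\mathcal N_1$ contains $\rho(x)$, so $D_v(x)\le2$. A selected tile remains available in the next iteration. By (4.2), the selected tiles therefore satisfy $D_v(x)\le2$ throughout the run.

It follows that the $i$-th side of $\hat Y(x)$ contains $O(K)$ integers if $x_i\le4J$. If $4J<x_i<m-1$, it contains one integer, because both neighbours select plain tiles with $v_i=J-1$. If $x_i=m-1$, it contains at most $m$. Hence

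$$\sum_x|\hat Y(x)|\le\big(O(KJ)+2m\big)^2=O(m^2).$$

A vertex has fewer than $2m^2$ positive entries. This bounds the rest of (2.1), and also (2.2). ∎

## 5 The Role of Small Masses

### 5.1 An Upper Bound

**Proposition 5.1.** *Let $\mathcal N=\mathtt{shield}(\pi)$ be built with the selection $t$, and let $\pi'$ be a local optimizer on $\mathcal N$. Then $\pi'$ is globally optimal, or*

$$C(\pi)-C(\pi')\ge\min_x\pi(x,t(x)).$$

*Proof.* By total unimodularity there is an integer local dual optimizer. Its slack $s(x,y)=c(x,y)-\alpha(x)-\beta(y)$ is non-negative on $\mathcal N$, and $C(\pi)-C(\pi')=\sum s\,\pi$. If $s(x,t(x))\ge1$ for some $x$, the inequality follows.

Otherwise all selected pairs have slack zero. Fix $y$ and let $x$ minimize $s(\cdot,y)$. If $(x,y)\notin\mathcal N$, then some neighbour $x'$ satisfies $\langle x'-x,y-t(x')\rangle>0$. This is the shielding inequality, and it gives

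$$s(x,y)-s(x',y)>s(x,t(x'))-s(x',t(x'))\ge0,$$

contrary to the choice of $x$. So $(x,y)\in\mathcal N$. Hence $s\ge0$ everywhere, and $\pi'$ is globally optimal. ∎

**Corollary 5.2.** *With heaviest selections, Algorithm 2.1 performs at most*

$$3+|Y|\,\big(C(\pi_2)-\min C\big)/\mu_{\min}$$

*iterations. For probability measures on the $m\times m$ grid this is at most $3+2m^4/\mu_{\min}$.*

*Proof.* Selected entries have mass at least $\mu_{\min}/|Y|$. So every iteration after the first either lowers the cost by this amount or reaches the optimum. One further iteration detects optimality. ∎

**Remark 5.3.** Consider heaviest selections and the class of instances with $\mu_{\min}\ge\theta$. Let $m$ be a large power of two and $2^{-\sqrt{m/\kappa}}\le\theta\le m^{-4}$. By Theorem 4.7 and Corollary 5.2, the worst-case number of iterations on the finest scale lies between $\Omega(\theta^{-1/8})$ and $O(\theta^{-2})$. Thus the small constant that is added to an image to give it full support governs the worst case.

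### 5.2 Mass Scaling

The remark suggests lowering this constant gradually, in the spirit of capacity scaling [3]. Let $\mu,\nu$ be probability measures on the $m\times m$ grid $X=Y$.

**Algorithm 5.4.** For $s=0,1,\dots,\lceil\log_2(1/\mu_{\min})\rceil$, solve the problem with $2^{-s}$ added to every entry of both marginals. Then solve the original problem. Use Algorithm 2.1 with heaviest selections in each stage.

The first stage starts from the support of any coupling. When the added constant drops by $\epsilon$, repair the previous optimizer as follows and start from the support of the result:

1. Remove mass $\epsilon$ from every row.
2. Remove from every column whatever exceeds its new marginal.
3. Fill the remaining deficits by the north-west corner rule.

**Proposition 5.5.** *Algorithm 5.4 finds an optimal coupling in $O(m^6\log(2/\mu_{\min}))$ iterations in total.*

*Proof.* Step 2 removes at most $\epsilon$ per column, so step 3 adds mass at most $m^2\epsilon$ and cost at most $2m^4\epsilon$. The old optimal value is at most the new one, since adding $\epsilon$ on the diagonal costs nothing. Hence the initial gap is at most $2m^4\epsilon$. Every entry of the new source marginal is at least $\epsilon$, so Corollary 5.2 allows at most $3+2m^6$ iterations. In the first stage the gap is at most $4m^4$ and all source masses are at least one. ∎

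### 5.3 Uniform Source Measures

Corollary 5.2 depends on the choice of selection. It fails if one takes the first non-zero entry of each row.

**Proposition 5.6.** *Let $t(x)$ always be the lexicographically smallest $y$ with $\pi(x,y)>0$. For each $n$ there are square grids $X$ of side $O(n)$ and $Y$ of side $O(n^2)$, a uniform $\mu$, a measure $\nu$, and a feasible $\mathcal N_1$ of size $O(|X|)$, for which Algorithm 2.1 performs at least $2^n$ iterations with every exact internal solver.*

*Proof.* We realize the counter with the roles of pixels and labels exchanged. Let $X=\{0,\dots,J-1\}^2$ be the set of tiles itself, and let $Y=\{0,\dots,2KJ\}^2$. There are four kinds of labels.

- Each pixel $x$ has the private label $2Kx$.
- Each wire $x\sim x'$ has the label $K(x+x')$.
- Each arc $e$, with $x=v_e$ and $x'=x+\xi_1$, has the label $y_e=K(x+x')+2c_e\xi_1$.
- Each gate also has the *pilot* label $y_e-\xi_1$.

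A label *belongs* to the one or two pixels in its definition.

In the reference plan, wire labels receive $\Omega$ from each of their pixels, and $y_e$ receives $-l_e$ from $x$ and $h_e$ from $x'$. Each pixel sends to its private label the positive amount that brings its total to $5\Omega$. Add mass $1/8$ to both marginals, spread evenly over $X$ and over the pilots, respectively. Then $\mu$ is uniform.

Say that $\mathcal N$ represents $G$ if every label is available at the pixels to which it belongs, except that a gate label $y_e$ is available at $v_e$ precisely when $e\in G$. Let $\mathcal N_1$ consist of just these pairs for $G=\emptyset$. It is feasible: serve each pilot from one of its pixels and correct the reference plan along a spanning tree of its support.

For a state $(f,u)$, give pixel $x$ the value $\langle x,y\rangle-K|x|^2+2u(x)$ at label $y$, where $u(x)$ is the potential of the territory of $x$. As in (4.1), this is $-c/2$ up to separable terms. Since $K=256\Lambda$, each label strictly prefers the pixels to which it belongs to all others. Wire labels are indifferent between their two pixels. The advantage of $v_e$ over $v_e+\xi_1$ is $2\tau_e$ at $y_e$ and $2\tau_e+1$ at the pilot.

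The proof of Proposition 4.4 now applies with $X$ and $Y$ exchanged, taking $X_0=X$ and all labels except the pilots as $Y_0$. So each label, pilots included, is served only by best available pixels, and a closed gate with positive gain excludes global optimality.

Each pixel therefore serves its private label, and otherwise only labels on its four sides. It selects the leftmost label it serves on its left side if there is one. Otherwise it selects a lower wire label or its private label. Consequently $\hat Y(x)$ contains every label belonging to $x$, with one exception: a gate label $y_e$ lies outside $\hat Y(v_e)$ exactly when $v_e+\xi_1$ selects the pilot.

If $\tau_e\ge0$, the pilot is served by $v_e$ alone, so the exception does not occur. If $\tau_e\le-1$, both $y_e$ and the pilot are served by $v_e+\xi_1$ alone. That pixel then selects the pilot, and $(v_e,y_e)$ is absent from (2.1). Thus the neighbourhoods follow the run of Proposition 3.3. ∎

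## 6 Discussion and Conclusion

**Scope.** The lower bounds assume exact arithmetic, and their constants are far beyond practical image sizes. They do not conflict with the experiments in [12, 13]. They also rely on (2.1) discarding unused pairs. A scheme that only enlarges its neighbourhood, as in [14], needs at most $|X||Y|$ rounds, but this argument gives it no guarantee of sparsity.

**Complexity.** In [12] the main obstacle to a complexity analysis is the lack of regularity estimates that would keep the neighbourhoods small. Theorem 4.7 shows that small neighbourhoods would not be enough. Our selections have Lipschitz constants of order $n$, and we do not know whether a superpolynomial example with bounded Lipschitz constant exists. We also do not know whether the exponent $\sqrt m$ is optimal.

**Conclusion.** The number of shielding iterations is not polynomially bounded in the size of the grid, even for the squared Euclidean distance in the plane with an exact coarse solution as the starting point. Pairs of negligible mass can hide a large improvement for exponentially many rounds. Selecting heaviest entries and scaling the masses removes this effect and leaves the shielding rule itself unchanged.

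## A Additional Proofs

**Proof of Proposition 4.2.** Every connected planar multigraph with $E$ edges is a minor of a square grid of side $O(E)$ [11]. Regard the grid vertices as squares and attach unused squares to adjacent branch sets. This partitions the board into connected territories. Each arc has its own side between a square of its tail and a square of its head.

Subdivide every square into $30\times30$ tiles. Around the midpoint of the side of each arc take a window of $12\times12$ tiles. The windows are disjoint and avoid the border. Keep the outer ring of each window, one half of which belongs to the tail and one half to the head, and clear the interior. The territories remain connected.

Place the six tiles of (i) in the centre of the window. Join $v_e-2\xi_1$ to the tail half of the ring, and the head tiles to the head half, by two disjoint paths of tiles. There is a margin of at least three tiles around the group, so this is possible for all four orientations of the side: let both paths turn around the group in the same sense.

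Finally, assign the remaining tiles one at a time to the territory of an adjacent plain tile. All of them are reached, because the non-plain tiles form isolated dominoes. ∎
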